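# A norm-free convergence proof of the VPMHSS iteration method for a class of complex symmetric indefinite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Zheng, Zeng and Zhang for their variant of the PMHSS iteration method. The hypotheses are unchanged: the imaginary part, the shifted real part and the preconditioning matrix are symmetric positive definite, and they need not commute. Multiplying the two half-steps by one suitably chosen vector expresses an eigenvalue of the iteration matrix as a product of two scalars, from which the bound is read off. No matrix norm, matrix square root or similarity transformation of the iteration matrix is needed. We also show that the bound is the best one that does not depend on the imaginary part.

**Keywords** Complex symmetric linear system · PMHSS method · Convergence theory · Spectral radius

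## 1 Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric, let $b\in\mathbb C^n$, and consider the linear system

$$\mathscr Ax\equiv(W+iT)x=b. \tag{1}$$

Throughout, $T$ is symmetric positive definite (SPD), while $W$ may be indefinite.

The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [4] was adapted to complex symmetric systems by Bai, Benzi and Chen, who introduced the modified method MHSS [2] and its preconditioned form PMHSS [3]. Their convergence theory does not cover indefinite $W$. For that case Zheng, Zeng and Zhang [12], following [11], choose $\epsilon>0$ so that $M=W+\epsilon T$ is SPD. Then $\mathscr A=M+i\delta T$ with $\delta=1+i\epsilon$. We abbreviate

$$S=|\delta|T,\qquad \omega=\frac{i\bar\delta}{|\delta|}=\frac{\epsilon+i}{\sqrt{1+\epsilon^2}},$$

so that $|\omega|=1$, $\operatorname{Re}\omega<1$ and $\mathscr A=M-\bar\omega S$. In this notation their method reads as follows.

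**Method 1.1** *(The VPMHSS iteration method [12]) Fix $\alpha>0$ and an SPD matrix $V\in\mathbb R^{n\times n}$. Starting from $x_0\in\mathbb C^n$, solve for $k=0,1,2,\dots$*

$$\begin{cases}(\alpha V+M)x_{k+\frac12}=(\alpha V+\bar\omega S)x_k+b,\\[2pt] (\alpha V+S)x_{k+1}=(\alpha V+\omega M)x_{k+\frac12}-\omega b.\end{cases} \tag{2}$$

The iteration matrix is

$$L(V,\alpha)=(\alpha V+S)^{-1}(\alpha V+\omega M)(\alpha V+M)^{-1}(\alpha V+\bar\omega S).$$

The main result of [12], Theorem 2.1 there, bounds its spectral radius by an explicit number $\sigma(\alpha)<1$.

For general $V$, the proofs of such bounds that we know follow the classical norm argument for alternating direction methods. See [2, 4, 12], and [1, 5] for related iterations. In the present setting that argument has five steps.

1. Replace $L(V,\alpha)$ by the similar matrix $BC$, where
$$B=(\alpha V+\omega M)(\alpha V+M)^{-1},\qquad C=(\alpha V+\bar\omega S)(\alpha V+S)^{-1}. \tag{3}$$
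2. Transform both factors by $V^{1/2}$, or equivalently pass to a weighted norm.
3. Bound the spectral radius by the product of the two norms.
4. Evaluate the norm of the first factor by the spectral theorem.
5. Bound the norm of the second factor, either by a second spectral decomposition or by expanding squared norms as in Kellogg's lemma [10].

The proof printed in [12] omits step 2, and Example 4.1 shows that the argument needs it. When $V$ is a multiple of $M$, norms can be avoided because one basis diagonalizes the whole iteration. See [3], [6, Lemma 1.1] and [12, Theorem 3.1].

We show that norms can be avoided for every SPD matrix $V$. The proof keeps the spectral theorem for $V^{-1}M$, whose eigenvalues define $\sigma(\alpha)$, and one scalar identity, which is needed in any case to see that $\sigma(\alpha)<1$. The rest of steps 1–5 is replaced by the fact that a positive sum has a positive term.

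The device of selecting one term is old. Gershgorin [8] locates an eigenvalue from a single row of the eigenvalue equation, and Fiedler and Pták [7] characterize P-matrices by the existence, for each real $x\ne0$, of an index $j$ with $x_j(Ax)_j>0$. Our contribution is its application to (2), which we have not found in the literature on HSS-type methods.

Section 2 contains the complete proof. Section 3 deals with the preconditioned matrix and the sharpness of the bound, Section 4 gives the example, and Section 5 concludes.

## 2 Convergence of the VPMHSS iteration method

We write $Sp(\cdot)$ for the spectrum and $\rho(\cdot)$ for the spectral radius. Two textbook facts are used [9].

- The matrix $V^{-1}M$ is self-adjoint and positive definite for the inner product $u^*Vv$. Hence its eigenvalues are positive, and every nonzero vector is a sum of pairwise $V$-orthogonal eigenvectors of $V^{-1}M$.
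- If $\rho(L)<1$, then $L^k\to0$.

The following is Theorem 2.1 of [12], with the first inequality made strict.

**Theorem 2.1** *Let $M,T,V\in\mathbb R^{n\times n}$ be SPD, let $\alpha,\epsilon>0$, and let $\mathscr A=M+i\delta T$ with $\delta=1+i\epsilon$. Then*

$$\rho(L(V,\alpha))<\sigma(\alpha)<1,\qquad\text{where}\quad \sigma(\alpha)=\max_{\gamma\in Sp(V^{-1}M)}\frac{\sqrt{\alpha^2+\gamma^2+2\alpha\gamma\frac{\epsilon}{\sqrt{1+\epsilon^2}}}}{\alpha+\gamma}.$$

*The system $\mathscr Ax=b$ has exactly one solution, and the iterates (2) tend to it from every $x_0$.*

*Proof* Since $|\omega|=1$, for $p>0$ and $q\in\mathbb C$ we have

$$|p+q|^2-|p+\bar\omega q|^2=2p\operatorname{Re}\big((1-\bar\omega)q\big). \tag{4}$$

The numerator in $\sigma(\alpha)$ is $|\alpha+\omega\gamma|=|\alpha+\bar\omega\gamma|$, so (4) with $p=\alpha$ and $q=\gamma$ gives $\sigma(\alpha)<1$.

Let $L(V,\alpha)x=\lambda x$ with $x\neq0$. By the definition of $L(V,\alpha)$, there is a vector $y$ with

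$$(\alpha V+M)y=(\alpha V+\bar\omega S)x,\qquad \lambda(\alpha V+S)x=(\alpha V+\omega M)y. \tag{5}$$

Write $x=\sum_j u_j$ as a sum of pairwise $V$-orthogonal eigenvectors of $V^{-1}M$. Then

$$\sum_j\operatorname{Re}\big((1-\bar\omega)\,u_j^*Sx\big)=(1-\operatorname{Re}\omega)\,x^*Sx>0. \tag{6}$$

Choose $u=u_j$ whose term in (6) is positive, and let $\gamma$ be its eigenvalue, so that $u^*M=\gamma u^*V$. Put $p=\alpha u^*Vx=\alpha u^*Vu>0$ and $q=u^*Sx$. By (4), $|p+\bar\omega q|<|p+q|$. Multiplying (5) by $u^*$ gives

$$(\alpha+\gamma)\,u^*Vy=p+\bar\omega q,\qquad \lambda(p+q)=(\alpha+\omega\gamma)\,u^*Vy.$$

Therefore

$$\lambda=\frac{\alpha+\omega\gamma}{\alpha+\gamma}\cdot\frac{p+\bar\omega q}{p+q},\qquad\text{and so}\qquad|\lambda|<\sigma(\alpha). \tag{7}$$

Finally, $\mathscr A$ is nonsingular because $\operatorname{Im}(v^*\mathscr Av)=v^*Tv>0$ for $v\ne0$. The solution $x_\star$ is fixed by both half-steps of (2), so $x_k-x_\star=L(V,\alpha)^k(x_0-x_\star)\to0$. $\square$

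**Remark 2.1** The proof also gives $\rho(L(V,\alpha))\le\sigma(\alpha)<1$ when $\epsilon\ge0$ and $T$ is only symmetric positive semi-definite, with $M$ and $V$ still SPD. Choose a nonnegative term in (6). Then $|p+\bar\omega q|\le|p+q|$, and $p+q\neq0$ because $q=-p$ would make that term negative. The case $\epsilon=0$ is the PMHSS method of [3].

**Remark 2.2** The norm argument, with step 2 included, also gives the strict inequality. In addition, it yields a contraction estimate in a weighted norm and a refined bound involving $Sp(V^{-1}T)$. These two by-products are not part of the theorem of [12], and we do not derive them here.

## 3 Spectral properties of the preconditioned matrix

Eliminating the half-step from (2) gives $x_{k+1}=L(V,\alpha)x_k+F(V,\alpha)^{-1}b$, where

$$F(V,\alpha)=\frac1{\alpha(1-\omega)}(\alpha V+M)V^{-1}(\alpha V+S)$$

is the VPMHSS preconditioner of [12]. The solution is a fixed point for every $b$, so $F(V,\alpha)^{-1}\mathscr A=I-L(V,\alpha)$.

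**Corollary 3.1** *Under the hypotheses of Theorem 2.1, the eigenvalues of $F(V,\alpha)^{-1}\mathscr A$ lie in the open disc with center $1$ and radius $\sigma(\alpha)$. For fixed $M,V,\alpha,\epsilon$, no smaller radius works for all SPD matrices $T$. If $n\ge2$, this remains true when $W=M-\epsilon T$ is required to be indefinite.*

*Proof* The inclusion follows from Theorem 2.1. For sharpness, write $V=ZZ^{\mathsf T}$ and $M=Z\operatorname{diag}(\gamma_j)Z^{\mathsf T}$ with $Z$ real and nonsingular, numbered so that $\gamma_1$ attains the maximum in $\sigma(\alpha)$. Take $S=Z\operatorname{diag}(\mu_j)Z^{\mathsf T}$ with all $\mu_j>0$. Then $Z^{\mathsf T}L(V,\alpha)Z^{-\mathsf T}$ is diagonal with entries

$$\lambda_j=\frac{\alpha+\omega\gamma_j}{\alpha+\gamma_j}\cdot\frac{\alpha+\bar\omega\mu_j}{\alpha+\mu_j}, \tag{8}$$

and $|\lambda_1|\to\sigma(\alpha)$ as $\mu_1\to0$. If $n\ge2$, fix $\mu_2>|\delta|\gamma_2/\epsilon$. Then $W=Z\operatorname{diag}(\gamma_j-\epsilon\mu_j/|\delta|)Z^{\mathsf T}$ is indefinite for all small $\mu_1$. $\square$

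## 4 A numerical example

The proof in [12] asserts that the factors (3) satisfy $\|B\|_2\|C\|_2\le\sigma(\alpha)$. The following exact computation shows that this product can exceed $1$. The statement of the theorem is not affected.

**Example 4.1** Let $\alpha=3$ and $\epsilon=3/4$, so that $|\delta|=5/4$ and $\omega=(3+4i)/5$. Take

$$Z=\begin{pmatrix}1&3\\0&1\end{pmatrix},\qquad V=ZZ^{\mathsf T},\qquad M=Z\operatorname{diag}(1,9)Z^{\mathsf T},\qquad T=\tfrac{12}5V.$$

Then $S=3V$, and $W=Z\operatorname{diag}(-\frac45,\frac{36}5)Z^{\mathsf T}$ is indefinite. The factors (3) are

$$B=\frac14\begin{pmatrix}3+\omega&6(\omega-1)\\0&1+3\omega\end{pmatrix},\qquad C=\frac{1+\bar\omega}2\,I.$$

The off-diagonal entry of $B$ has modulus $3/\sqrt5$, and $\|C\|_2=2/\sqrt5$. Hence $\|B\|_2\|C\|_2\ge6/5$. On the other hand, (8) gives

$$\rho(L(V,3))=\sqrt{17/25}<\sigma(3)=\sqrt{17/20}<1,$$

in agreement with Theorem 2.1.

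## 5 Conclusions

For SPD matrices $M$, $T$ and $V$, the convergence theorem for the VPMHSS method reduces to two scalar equations. They are obtained by multiplying the half-steps by a single eigenvector of $V^{-1}M$, chosen through the positive sum (6). The eigenvalue estimate uses $T$ only through the inequality $x^*Tx>0$ at the eigenvector under study, and the resulting bound cannot be lowered without further information on $T$.
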